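# The Spectrum of Universal Rates for Regression under Cut-Off and Absolute Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which functions can be optimal universal rates in realizable regression. Attias, Hanneke, Kalavasis, Karbasi and Velegkas (2024) gave a trichotomy for the cut-off loss whose middle rate is $1/n$ up to logarithms. For the absolute loss they constructed, for each regular rate $R$, a class whose rate lies between $o(R)$ and $R$. We sharpen both theorems.

For the cut-off loss, the middle case contains a *continuum* of distinct optimal rates, which come arbitrarily close to $1/n$. Its extremes are $1/n$ and $\log(n)/n$.

For the absolute loss, we determine exactly which regular rates are optimal. With rational labels, as in the original setting, $R$ is optimal for some class if and only if $nR(n)$ does not have positive increase, a form of polynomial growth. When it does, every class learnable at rate $R$ is learnable at rate $o(R)$. In particular, no class has optimal rate $n^{-\alpha}$ with $0<\alpha<1$. With real labels, every regular rate is optimal for some class.

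**Keywords:** Regression, Universal Rates, Learning Curves, Boosting

## 1. Introduction

A learning curve records the error of an algorithm on one fixed distribution as the sample grows. The universal learning framework of Bousquet et al. (2021) asks how fast these curves can decay when the constants may depend on the distribution. In realizable binary classification there are three answers: exponential, linear and arbitrarily slow.

Attias et al. (2024) brought this question to regression. Under the cut-off loss they also found three cases, the middle one being $\widetilde\Theta(1/n)$. Under the absolute loss they found infinitely many behaviors, with upper bounds $R$ and lower bounds $o(R)$. One might expect a finer analysis to replace $\widetilde\Theta(1/n)$ by $1/n$, and $o(R)$ by $R$. We show that the first replacement is impossible, and we determine exactly when the second is possible.

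### 1.1. The Learning Task and Optimal Rates

The domain $\mathcal X$ is Polish. The label space $\mathcal Y$ is either $\mathbb Q\cap[0,1]$ (*rational labels*, the setting of Attias et al. (2024)) or $[0,1]$ (*real labels*). A class is a family $\mathcal H=\{h(\theta,\cdot):\theta\in\Theta\}$ with $\Theta$ Polish and $h:\Theta\times\mathcal X\to\mathcal Y$ Borel.

A distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$ is *realizable* if $\inf_{h\in\mathcal H}\mathcal D(h(x)\ne y)=0$. In that case, a finite sample is almost surely consistent with $\mathcal H$, and every distribution $P\ll\mathcal D$ is realizable too.

The error $\mathrm{er}_{\mathcal D}(f)$ of a predictor $f:\mathcal X\to[0,1]$ is

$$\mathbf E_{\mathcal D}|f(x)-y|\quad\text{(absolute loss)}\qquad\text{or}\qquad \mathcal D(|f(x)-y|>\gamma)\quad\text{($\gamma$-cut-off loss)}.$$

Learners are universally measurable and may be randomized. We write $L_{\mathcal D}(A,n)$ for the expected error of the learner $A$ on $n$ examples. A *rate* is a positive function on $\mathbb N$ that tends to zero.

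**Definition 1 (Learning Rates, after Bousquet et al. (2021)).** A class $\mathcal H$

- is *learnable at rate $R$* if there is a learner $A$ such that every realizable $\mathcal D$ has constants $C,c>0$ with $L_{\mathcal D}(A,n)\le CR(\lceil cn\rceil)$ for all $n$;
- is *not learnable faster than $R$* if every learner $A$ has a realizable $\mathcal D$ and constants $C,c>0$ with $L_{\mathcal D}(A,n)\ge CR(\lceil cn\rceil)$ infinitely often;
- has *optimal rate $R$* if both statements hold;
- *requires arbitrarily slow rates* if the second statement holds for every rate.

It is *learnable at rate $o(R)$* if one learner has $L_{\mathcal D}(A,n)/R(n)\to0$ for every realizable $\mathcal D$. It has *optimal rate $o(R)$* if, in addition, it is not learnable faster than $R'$ for every rate $R'=o(R)$.

### 1.2. Main Results

Let $\log^*n$ be the least $t\ge1$ such that applying $\log_2$ to $n$ a total of $t$ times gives a value at most $1$. A class is *non-trivial* for the $\gamma$-cut-off loss if two of its members agree at one point and differ by more than $2\gamma$ at another.

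**Theorem 1 (Optimal Rates for Cut-Off Loss).** *Fix $\gamma\in(0,1/2)$ and consider rational labels.*

*(a) Let $\rho:\mathbb N\to[1,\infty)$ be non-decreasing, with $\rho(t)/t$ non-increasing. Some class on a countable domain has optimal rate $\rho(\log^*n)/n$.*

*(b) Every non-trivial class satisfies exactly one of the following:*

- *it has optimal rate $e^{-n}$;*
- *it is learnable at rate $\log(en)/n$ and is not learnable faster than $1/n$;*
- *it requires arbitrarily slow rates.*

*(c) Some class on a countable domain has optimal rate $\log(en)/n$.*

The main point is (a). The rates $(\log^*n)^\alpha/n$, for $0\le\alpha\le1$, are pairwise inequivalent, and each is optimal for some class. Having infinitely many optimal rates therefore does not distinguish the absolute loss from the cut-off loss.

There is also no gap above $1/n$. Given any $f\ge1$ with $f(n)\to\infty$, put $F(s)=\inf\{f(n):\log^*n\ge s\}$ and $\rho(t)=\inf_sF(s)\max\{1,t/s\}$. This $\rho$ is admissible and unbounded, and $\rho(\log^*n)\le f(n)$.

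Part (b) improves the bound $\log^2(n)/n$ of Attias et al. (2024). It also holds at a single scale, whereas their upper and lower bounds use trees at scales $\gamma$ and $2\gamma$.

For the absolute loss, call a rate $R$ *regular* if $R$ is non-increasing and $r(n)=nR(n)$ is non-decreasing. These are the rates considered by Attias et al. (2024, Theorem 13). We say that $r$ has *positive increase* if there is an integer $\lambda\ge2$ with $r(\lambda n)\ge2r(n)$ for all large $n$.

**Theorem 2 (Optimal Rates for Absolute Loss).** *Let $R$ be regular and let $r(n)=nR(n)$.*

*(a) Suppose $r$ has positive increase. Every class with rational labels that is learnable at rate $R$ is learnable at rate $o(R)$. Hence no such class has optimal rate $R$. Some such class has optimal rate $o(R)$.*

*(b) Suppose $r$ does not have positive increase. Some class with rational labels has optimal universal rate $R$ and minimax expected error $\Theta(R(n))$.*

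*(c) In both cases, some class with real labels has optimal rate $R$.*

For example, with rational labels, $\log^a(n)/n$ for every $a\geq0$ and $e^{\sqrt{\log n}}/n$ are optimal rates, while $1/\sqrt n$ is not.

Attias et al. (2024, Section 1.5) ask whether an optimal uniform rate $R$ can always be improved to a universal rate $o(R)$, for $R$ in a range delimited by $\mathrm{poly}(\log n)/n$. Theorem 2 settles this in their setting for every regular $R$. The answer is yes exactly when $nR(n)$ has positive increase.

### 1.3. New Ideas Compared to Prior Work

**Hardness that starts late.** For Theorem 1(a) we need finite problems that force $\Omega(k)$ mistakes, yet allow at most three expected leave-one-out mistakes on every set of at most $Q$ points. Here $k$ and $Q$ are arbitrary. A shattered set cannot do this, because its small subsets are already hard. We use the low-order digits of the labels to carry secret shares of positions in graphs of large girth.

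**Improving an arbitrary learner.** Theorem 2(a) starts from a learner whose constants depend on the distribution in an unknown way. A Baire category argument makes its guarantee uniform over all reweightings of the true distribution, so that it can be boosted. Boosting at all scales shows that errors much larger than $R(n)$ contribute little. The remaining errors are usually removed by rounding to an observed label.

### 1.4. Related Work

**PAC Regression.** Attias et al. (2023) characterized realizable regression by a one-inclusion graph dimension, with a $\log^2$ factor in the upper bound. Høgsgaard, Larsen and Zou (2026) obtain cut-off error $O(d/n)$ under the stronger assumption that the $\gamma$-graph dimension $d$ is finite. In multiclass classification, Pabbaraju (2026) proved that finite DS dimension gives a linear uniform rate with no logarithm.

**Universal Rates.** The closest work is Attias et al. (2024). Our classes for Theorem 2 refine their block construction, through a new choice of block sizes and a superposition of the blocks. Hanneke, Moran and Zhang (2023) treat multiclass learning, and Hanneke and Moran (2026) treat agnostic classification. Høgsgaard, Rebeschini and Wegel (2026) study agnostic regression with the squared loss. Tsir Cohen, Hanneke and Kontorovich (2026) characterize realizable consistency for metric losses, and we use their label sets of bounded diameter in Appendix B.3. In noisy nonparametric models, pointwise improvement on a minimax rate is known as superefficiency (Brown, Low and Zhao, 1997).

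**Techniques.** Our category argument follows the pattern of the uniform boundedness principle. Our booster filters examples with capped weights, as MadaBoost does (Domingo and Watanabe, 2000). We combine scales by intersecting intervals, a form of the method of Lepski (1991). Labels that encode information about the target appear in Daniely and Shalev-Shwartz (2014). We also use additive secret sharing (Ito, Saito and Nishizeki, 1987) and the groups of large girth of Biggs (1989).

### 1.5. Further Remarks and Open Problems

We do not determine which rates between $\log^*(n)/n$ and $\log(n)/n$ are optimal for the cut-off loss. Theorem 2 is complete for regular rates and says nothing about irregular ones. Apart from the exponential case, we also do not give a combinatorial description of the classes that have a given rate.

## 2. Optimal Rates for Cut-Off Loss

### 2.1. A Continuum of Nearly Linear Rates

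We assemble classes from finite pieces. A label consists of a bit, which must be predicted, and a message, which need not be.

**Definition 2 (Blocks).** A *block* is a nonempty set $G$ of maps $g:V\to\{0,1\}\times M$, where $V$ and $M$ are finite. Its *size* is $|V|$.

- Let $\ell$ be non-decreasing. The block has *profile $\ell$* if some randomized rule guesses the bit of $g(u)$ from $u$ and $g|_{U\setminus\{u\}}$ with the following guarantee. For all $g\in G$ and $U\subseteq V$, the expected number of wrong guesses over $u\in U$ is at most $\ell(|U|)$.
- The block has *hardness $h$* if the following holds for every random $S\subseteq V$ with $\Pr[u\in S]\le1/4$ for all $u$. Every randomized procedure that sees $(S,g|_S)$ and guesses all the bits makes at least $h$ mistakes in expectation, for some $g\in G$.

**Lemma 1 (Chaining Blocks).** *Let $G_1,G_2,\dots$ be blocks with a common profile $\ell$ and sizes $N_j\to\infty$. Suppose $G_j$ has hardness $c\,r(N_j^2)$, where $c>0$ and $r(n)/n$ is a rate. For every $\gamma\in(0,1/2)$ there is a class with rational labels on a countable domain such that:*

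- *some learner has expected cut-off error at most $\ell(n+1)/(n+1)$ on every realizable distribution;*
- *the class is not learnable faster than $r(n)/n$.*

**Lemma 2 (Delayed Hardness).** *There is an absolute constant $C_0$ such that, for all integers $Q,k\ge2$, some block has:*

- *hardness $k/2$;*
- *profile $\ell$, where $\ell(n)=3$ for $n\le Q$ and $\ell(n)=\max\{3,k\}$ for $n>Q$;*
- *size $N\ge Q$ with $\log^*(N^2)\le\log^*Q+C_0k$.*

The block has $k$ layers, each with one marked point. Every other point carries a proposal for the state of the lower layers. The point whose proposal is correct can trade places with the marked point undetected, and this gives the hardness. On a small set, either some proposal is nearly correct and predicts the layers below it, or all the proposals are visibly wrong and their carriers can be recognized. The proofs are in Appendices B.1 and B.2.

**Proof of Theorem 1(a).** Put $r(n)=\rho(\log^*n)$. For each $t\ge1$, apply Lemma 2 with $\log^*Q=t$ and $k=\lceil\rho(t)\rceil+1\le3\rho(t)$. Each of these blocks has profile $3r$.

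Since $\rho(t)\le\rho(1)t$, we have $\log^*(N^2)\le Ct$ for an integer $C$ independent of $t$. Hence $r(N^2)\le C\rho(t)\le Ck$. Lemma 1 now applies, and $r(n+1)\le2r(n)$ completes the proof. ∎

### 2.2. The Boundaries of the Nearly Linear Case

A *strict $2\gamma$-Littlestone tree* is a complete binary tree with points at its nodes and labels on its edges. Sibling labels differ by more than $2\gamma$, and every finite path from the root is consistent with $\mathcal H$.

**Theorem 3 (Cut-Off Loss, Exponential Rates).** *A class with rational labels and no infinite strict $2\gamma$-Littlestone tree is learnable at rate $e^{-n}$. A class with such a tree is not learnable faster than $1/n$.*

**Theorem 4 (Cut-Off Loss, Nearly Linear Rates).** *A class that is learnable at some rate under the $\gamma$-cut-off loss is learnable at rate $\log(en)/n$ under the same loss.*

**Lemma 3 (Tournament Blocks).** *For every $k\ge1$, some block has size $16^k$, profile $3\sqrt n$ and hardness $3k/8$.*

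These statements are proved in Appendices B.3–B.5.

**Proof of Theorem 1(b) and (c).** A non-trivial class is not learnable faster than $e^{-n}$ (Attias et al., 2024, Proposition 1). By Theorem 3, it remains to consider classes with an infinite strict tree.

If such a class is learnable at some rate, Theorems 3 and 4 give the second case. Otherwise, for every rate $R$ and learner $A$, some realizable $\mathcal D$ has $\sup_nL_{\mathcal D}(A,n)/R(n)=\infty$. This is the third case. The three cases are mutually exclusive by Definition 1.

For (c), apply Lemma 1 to the blocks of Lemma 3 with $r(n)=\log(en)$. The resulting class is learnable at rate $n^{-1/2}$, so Theorem 4 supplies the matching upper bound. ∎

## 3. Optimal Rates for Absolute Loss

### 3.1. Polynomial Rates Improve Themselves

The next result needs only a discrete label *distribution*.

**Theorem 5 (Absolute Loss, Self-Improvement).** *Let $R$ be regular, with $nR(n)$ of positive increase. Let $\mathcal H$, with rational or real labels, be learnable at rate $R$. Then there is a learner $A^*$ with $L_{\mathcal D}(A^*,n)=O(R(n))$ for every realizable $\mathcal D$. Moreover, $L_{\mathcal D}(A^*,n)=o(R(n))$ whenever the label marginal of $\mathcal D$ is purely atomic.*

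For each dyadic $m\le n$ we build a predictor that is accurate to $O(R(m))$ outside a set of expected mass $O(\frac mn\log\frac{2n}m)$. Failures at scale $m$ therefore cost $O(\frac{r(m)}n\log\frac{2n}m)$. Positive increase makes the sum of these costs over $m\le2^{-s}n$ a small multiple of $R(n)$ when $s$ is large. If no scale fails, the label is confined to a short interval, and an atom is eventually the dominant label in that interval. The proof is in Appendix C.1.

### 3.2. All Other Regular Rates Are Achievable

**Theorem 6 (Absolute Loss, Achievable Rates).** *Let $R$ be regular, with $R(1)\le1$ and $r(n)=nR(n)$ unbounded. There are a class $\mathcal H$ with real labels and a class $\mathcal H_0$ with rational labels, both learnable with expected error at most $2R(n)$ on every realizable distribution, such that:*

1. *$\mathcal H$ is not learnable faster than $R$;*
2. *for every rate $R'=o(R)$, $\mathcal H_0$ is not learnable faster than $R'$;*
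3. *if $r$ does not have positive increase, $\mathcal H_0$ is not learnable faster than $R$;*
4. *the minimax expected error of $\mathcal H_0$ is at least $R(n)/256$ for all $n\ge2$.*

The proof is in Appendix C.2.

**Proof of Theorem 2.** If $r$ is bounded, then $R(n)=\Theta(1/n)$ and $r$ does not have positive increase. Binary thresholds on $\mathbb R$ have both universal and minimax rate $1/n$ (Bousquet et al., 2021). Rounding a prediction to $\{0,1\}$ at most doubles its absolute loss on binary labels, so thresholds prove (b) and (c).

Otherwise, rescale so that $R(1)\le1$. Theorem 6 gives (b) and (c). Rational labels always have a purely atomic marginal, so Theorem 5 gives the first claim of (a). Regularity implies $R(\lceil cn\rceil)\ge R(n)/\lceil c\rceil$ for every $c>0$, so a class learnable at rate $o(R)$ cannot have optimal rate $R$. Finally, $\mathcal H_0$ has optimal rate $o(R)$ by Theorem 5 and item 2 of Theorem 6. ∎

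## Appendix A. Tools for Both Losses

### A.1. From Universal to Locally Uniform Guarantees

Fix a countable algebra that generates the Borel sets of $\mathcal X\times\mathcal Y$. Let $\mathcal W$ be the countable set of simple functions over this algebra with rational values in $(0,1]$.

Given a learner $A$, a function $w\in\mathcal W$ and $K\in\mathbb N$, we define a procedure $W_{w,K}$. It receives $m$ examples from a distribution $P$ and $Km$ examples from $\mathcal D$.

1. Keep each $\mathcal D$-example $z$ with probability $w(z)$. If fewer than $m$ are kept, output the zero predictor.
2. Independently for each $i\le m$, take the $i$-th $P$-example with probability $1/K$, and the $i$-th kept example otherwise.
3. Run $A$ on these $m$ examples.

**Lemma 4 (Localization).** *Consider either loss. Suppose that $\inf_nnR(n)>0$ and that $\sup_nL_P(A,n)/R(n)<\infty$ for every realizable $P$. Then for each realizable $\mathcal D$ there is $w\in\mathcal W$ such that, for all sufficiently large $K$,*

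$$\mathbf E\,\mathrm{er}_P(W_{w,K})\le K^2R(m)\qquad\text{for all }m\text{ and all }P\ll\mathcal D.$$

**Proof.** The probability measures $P\ll\mathcal D$ form a complete metric space under total variation. For fixed $n$, the map $P\mapsto L_P(A,n)$ is continuous, since it integrates a fixed bounded function against $P^{n+1}$. The sets

$$F_C=\{P\ll\mathcal D:\ L_P(A,n)\le CR(n)\text{ for all }n\},\qquad C\in\mathbb N,$$

are therefore closed, and they cover the space. By Baire's theorem, some $F_C$ has nonempty interior. The measures $P_w=w\mathcal D/\mathbf E_{\mathcal D}w$ are dense, so one of them lies in that interior.

For all large $K$, the mixture $P'=(1-1/K)P_w+P/K$ belongs to $F_C$ for every $P\ll\mathcal D$. Once $K\mathbf E_{\mathcal D}w\ge2$, Chebyshev's inequality shows that step 1 fails with probability at most $2/m$. Conditionally on success, $A$ receives an i.i.d. sample from $P'$. Since $P\le KP'$, the expected error under $P$ is at most $KCR(m)+2/m$. For large $K$, this is at most $K^2R(m)$ for every $m$. ∎

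### A.2. Boosting

**Lemma 5 (Boosting).** *Let $W$ use $m$ examples from $P$ and $Km$ examples from $\mathcal D$. Suppose its output $g$ satisfies $\mathbf E\,P(|g(x)-y|>\eta)\le1/30$ for every $P\ll\mathcal D$. For $n\ge m$ there is an algorithm, depending only on $(W,K,m,\eta,n)$, that uses at most $n$ examples from $\mathcal D$ and outputs $f$ with*

$$\mathbf E\,\mathcal D(|f(x)-y|>\eta)\le42K\,\frac mn\Big\lceil\log_2\frac{2n}m\Big\rceil.$$

**Proof.** Put $T=\lceil\log_2(2n/m)\rceil$ and $b=\lfloor n/(4T)\rfloor$. If $b<Km$, the claimed bound exceeds $1$, so assume $b\ge Km$. Call a prediction *correct* if it is within $\eta$ of the label.

*The algorithm.* We maintain an integer-valued function $a_t$ on $\mathcal X\times\mathcal Y$, starting from $a_0\equiv-T$. Let $v(a)=\min\{1,2^a\}$. In round $t=0,\dots,2T-1$, draw $b$ fresh examples and keep each example $z$ with probability $v(a_t(z))$.

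- If fewer than $m$ are kept, set $a_{t+1}=a_t+1$.
- Otherwise, run $W$ on the first $m$ kept examples and $Km$ fresh ones. Set $a_{t+1}=a_t-1$ where its output is correct, and $a_{t+1}=a_t+3$ elsewhere.

At most $4Tb\le n$ examples are used. Choose $t$ uniformly from $\{T,\dots,2T-1\}$. Output the pointwise median of the predictors obtained before round $t$, or zero if there are none.

*The error.* Let $\mu_t=\mathbf E_{\mathcal D}v(a_t)$. At each example,

$$a_t=t-T-2(\#\text{correct}-\#\text{incorrect}),$$

where the counts are over the predictors obtained before round $t$. If the median is incorrect, there is no strict majority of correct predictors, so $a_t\ge0$ for $t\ge T$. Hence the output is incorrect on a set of mass at most $\mu_t$.

*The potential.* Let $\varphi(a)=\sum_{i\le a}v(i)$ and $\Phi_t=\mathbf E_{\mathcal D}\varphi(a_t)\ge0$. Then $\Phi_0=2^{1-T}$, and

$$\varphi(a-1)-\varphi(a)=-v(a),\qquad\varphi(a+1)-\varphi(a)\le2v(a),\qquad\varphi(a+3)-\varphi(a)\le14v(a).$$

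Condition on the past, and let $q$ be the probability that fewer than $m$ examples are kept. The kept examples have law $v(a_t)\mathcal D/\mu_t\ll\mathcal D$. So, conditionally on running $W$, the expected change in $\Phi$ is at most $\mu_t(-1+15/30)=-\mu_t/2$. Also,

$$q\mu_t=\sum_{i<m}\frac{i+1}{b+1}\Pr[\mathrm{Bin}(b+1,\mu_t)=i+1]\le\frac m{b+1}.$$

The conditional expectation of $\Phi_{t+1}-\Phi_t$ is thus at most

$$-(1-q)\frac{\mu_t}2+2q\mu_t\le-\frac{\mu_t}2+\frac{5m}{2(b+1)}.$$

Summing over all rounds gives $\sum_t\mathbf E\mu_t\le2^{2-T}+10Tm/(b+1)$. After division by $T$, the expected error is at most $2m/n+40Tm/n$. ∎

### A.3. Selecting among Countably Many Learners

The following hold-out bound is standard.

**Lemma 6 (Selection).** *For either loss and any learners $A_1,A_2,\dots$, there is a learner $A^*$ such that, for all $\mathcal D$, $j$ and $n\ge2$,*

$$L_{\mathcal D}(A^*,n)\le2L_{\mathcal D}(A_j,\lfloor n/2\rfloor)+8\log(j+1)/n.$$

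**Proof.** Train all the learners on the first $\lfloor n/2\rfloor$ examples and condition on their outputs. Let $e_j$ be their errors, and let $\hat e_j$ be their empirical errors on the remaining $n'=\lceil n/2\rceil$ examples. Put $p_j=2\log(j+1)/n'$. Select the least minimizer $J$ of $\hat e_j+p_j$, which exists because $p_j\to\infty$.

Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\mathbf E\exp(n'(e_j/2-\hat e_j))\le1$. Therefore

$$\mathbf E\exp\big(n'(e_J/2-\hat e_J-p_J)\big)\le\sum_{j\ge1}(j+1)^{-2}\le1.$$

Jensen's inequality gives $\mathbf Ee_J\le2\mathbf E[\hat e_J+p_J]\le2(e_j+p_j)$. ∎

## Appendix B. Proofs for Cut-Off Loss

### B.1. Chaining Blocks (Proof of Lemma 1)

**The class.** Let $\mathcal X$ be the disjoint union of the domains $V_j$ of the blocks. Fix $0<\kappa<\min\{\gamma,1/2-\gamma\}$. There is one hypothesis for each sequence $(g_1,g_2,\dots)\in\prod_jG_j$.

Its label at $x\in V_j$ is a rational code for $(j,g_j(x),g_1,\dots,g_{j-1})$. We use a fixed injective code that takes values in $[0,\kappa]$ when the bit of $g_j(x)$ is $0$, and in $[1-\kappa,1]$ when it is $1$. Predicting the correct bit has zero loss. A prediction that rounds to the wrong bit has loss one.

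**Upper bound.** Consider a test point in $V_j$. If the sample contains that point, or any point of a later block, read off the bit. Otherwise, apply the rule of $G_j$ to the distinct sampled points of $V_j$.

Among $n+1$ consistent examples, leave-one-out mistakes occur only at unrepeated points of the last block that appears. Their expected number is at most $\ell(n+1)$. Exchangeability gives the bound.

**Lower bound.** Choose $1<j_1<j_2<\cdots$ so that $M_i=N_{j_i}$ satisfies $M_1\ge2$ and $M_{i+1}\ge M_i^2$. Put $n_i=M_i^2$. Give each point of $V_{j_i}$ mass $1/(8n_i)$, and put the remaining mass on one point of $V_1$.

The blocks after $j_i$ have total mass $\sum_{l>i}1/(8M_l)\le1/(4n_i)$. Hence the event $E_i$ that $n_i$ examples avoid them has probability at least $1/2$. Conditionally on $E_i$, each point of $V_{j_i}$ is sampled with probability at most $1/4$.

Fix a learner and choose the $g_j$ in order, arbitrarily outside the subsequence. Suppose all choices before $j_i$ have been made. On $E_i$, the sample depends on the remaining choices only through the restriction of $g_{j_i}$ to the sampled points. By hardness, some $g_{j_i}$ forces at least $c\,r(n_i)$ wrong bits in conditional expectation. With these choices, the expected loss at $n_i$ is at least $c\,r(n_i)/(16n_i)$ for every $i$. ∎

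### B.2. Delayed Hardness (Proof of Lemma 2)

**Groups of large girth.** Put $L=2Q^2$. A word over a finite alphabet is *reduced* if consecutive letters differ. For each letter $u$, define an involution $t_u$ of the set of reduced words of length at most $L$, acting on the right. It deletes the last letter if that letter is $u$. Otherwise it appends $u$, unless the word already has length $L$, in which case it does nothing.

Let $u_1\cdots u_s$ be reduced, with $1\le s\le L$. Then $t_{u_1}\cdots t_{u_s}$ sends the empty word to $u_1\cdots u_s$, so it is not the identity. For an alphabet of size $a$, the group generated by the $t_u$ has order at most $((a+1)^L)!$.

**States.** Let $\Omega_0$ be a singleton. For $j=1,\dots,k$, let $V_j$ be a new *layer* of $|\Omega_{j-1}|+1$ points. Let $\Gamma_j$ be the group above for the alphabet $V_{\le j}=V_1\cup\dots\cup V_j$. An element of $\Omega_j$ consists of arbitrary choices of

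- an element of $\Omega_{j-1}$;
- a bijection $\pi_j:V_j\to\Omega_{j-1}\cup\{\star\}$;
- an element $\alpha_{j,U}\in\Gamma_j$ for each $U\subseteq V_{\le j}$.

The domain is $V=V_{\le k}$. For $T\subseteq V$, write $T_{\le j}=T\cap V_{\le j}$. A *state* is an element $\omega\in\Omega_k$, and it has prefixes $\omega_{\le j}\in\Omega_j$.

The point $\pi_j^{-1}(\star)$ is *marked* and has bit $1$. Every other point $v\in V_j$ has bit $0$ and carries the *proposal* $\pi_j(v)\in\Omega_{j-1}$. The *twin* in layer $j$ is the point whose proposal is the true prefix $\omega_{\le j-1}$.

**Graphs.** For $U\subseteq V_{\le j}$, let $\Lambda_{j,U}$ have vertex set $\{0,1\}^U\times\Gamma_j$. For each $u\in U$, an edge of color $u$ joins $(\beta,\alpha)$ to the vertex obtained by flipping $\beta_u$ and replacing $\alpha$ by $\alpha t_u$. This graph is bipartite, by the parity of $\beta$. It has no cycle of length at most $L$, because the colors along a cycle form a reduced word whose product is the identity.

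An element of $\Omega_j$ determines a vertex $p_{j,U}$ of $\Lambda_{j,U}$, consisting of its bits on $U$ together with $\alpha_{j,U}$. For a state we write $p_{j,U}(\omega)=p_{j,U}(\omega_{\le j})$. For $j=0$ the graph is a single vertex.

Call $v\in V_j$ *$T$-plausible* if it is marked or if

$$p_{j-1,T_{\le j-1}}(\pi_j(v))=p_{j-1,T_{\le j-1}}(\omega).$$

Marked points and twins are plausible for every $T$.

**Messages.** For nonempty $T\subseteq V$, the *signal* $s_T(\omega)$ lists:

1. the value $\pi_j(v)$, for each $j$ and each $v\in T\cap V_j$;
2. for each $j$ and each $u\in V_{\le j}\setminus T$, the edge of color $u$ at $p_{j,T_{\le j}\cup\{u\}}(\omega)$, as an unordered pair;
3. the set of all $T$-plausible points.

Encode the signals as elements of a finite cyclic group. A member $g$ of the block is specified by a state $\omega$ and by shares $\xi_{T,u}$, for $u\in T$, that satisfy $\sum_{u\in T}\xi_{T,u}=s_T(\omega)$. The value $g(u)$ consists of the bit of $u$ and the message $(\xi_{T,u})_{T\ni u}$.

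The restriction $g|_S$ determines $s_T(\omega)$ for all nonempty $T\subseteq S$. Now draw the shares uniformly subject to the constraints. Any proper subset of the shares of one signal is uniform, and different signals are shared independently. So the law of $g|_S$ given $\omega$ depends only on the bits on $S$ and on the signals $s_T(\omega)$ with $T\subseteq S$.

**Hardness.** Fix a layer $i$, with marked point $x$ and twin $z$. Define the state $\iota_i(\omega)$ as follows. Exchange $\pi_i(x)$ and $\pi_i(z)$. For each $j\ge i$ and $U\subseteq V_{\le j}$, multiply $\alpha_{j,U}$ on the right by $t_x$ if $x\in U$, and then by $t_z$ if $z\in U$.

In the new state, $z$ is marked and $x$ is the twin. A second application performs the same multiplications in the opposite order, so $\iota_i$ is an involution.

If $T$ avoids $x$ and $z$, then $s_T(\iota_i(\omega))=s_T(\omega)$. We check the three items.

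1. The values of the $\pi_j$ on $T$ are unchanged.
2. The set $T_{\le j}\cup\{u\}$ meets $\{x,z\}$ at most in $u$. Its vertex therefore stays fixed or crosses its edge of color $u$. In both cases that edge is unchanged.
3. The vertices $p_{j-1,T_{\le j-1}}(\omega)$ are unchanged, as are the values of the $\pi_j$ outside $\{x,z\}$. The points $x$ and $z$ are plausible in both states.

Draw $\omega$ and the shares uniformly, independently of $S$. With probability at least $1/2$, the set $S$ avoids $x$ and $z$. In that case the guesses have the same law under $\omega$ and under $\iota_i(\omega)$, while the bits of both $x$ and $z$ are reversed. Averaged over these two states, the expected number of mistakes on $\{x,z\}$ is one. Summing over the $k$ layers gives hardness $k/2$.

**Profile.** If $|U|>Q$ or $|U|=1$, always guess $0$. This makes at most $k$ mistakes or at most one mistake, respectively. Assume now that $2\le|U|\le Q$.

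For an unmarked $z\in U\cap V_j$, let $d(z)\in\{0,1,\dots,\infty\}$ be the distance in $\Lambda_{j-1,U_{\le j-1}}$ between the vertex of its proposal and the vertex of $\omega$.

Suppose $u\in U\cap V_i$ is left out, so that the rule knows $s_{U\setminus\{u\}}(\omega)$. For each unmarked $z\in U\cap V_j$ with $j>i$, items 1 and 2 reveal the proposal of $z$ and the edge of color $u$ at the true vertex of $\Lambda_{j-1,U_{\le j-1}}$. The rule can thus compute the distance $d_u(z)$ from the vertex of the proposal to that edge. Note that $d(z)-1\le d_u(z)\le d(z)$.

Item 3 reveals the $U$-plausible points of $V_i$, because plausibility in layer $i$ involves only $U_{\le i-1}$, which does not contain $u$.

The rule draws $\tau$ uniformly from $\{0,\dots,Q^2-1\}$ and uses a fixed order of $V$ that refines the order of the layers.

- **Case A.** Some unmarked $z\in U$ in a layer above $i$ has $d_u(z)\le\tau$. Take the last such $z$. Guess the bit of $u$ at the endpoint of the revealed edge that is nearer to the proposal of $z$. Bipartiteness excludes ties.
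- **Case B.** There is no such $z$. Guess $1$ exactly when $u$ is the only $U$-plausible point of $U\cap V_i$.

To compute the expected number of mistakes, we may use the same $\tau$ for all $u$. The event that $d(z)=\tau+1$ for some $z$ has probability at most $1/Q$, so it contributes at most one expected mistake.

Outside this event, $d_u(z)\le\tau$ holds exactly when $d(z)\le\tau$. Call such a point $z$ *near*. Let $z^*$ be the last near point and let $J$ be its layer, with $J=0$ if no point is near.

- *Layers above $J$* use Case B. A plausible unmarked point of $U$ has $d=0$ and is near, so these layers contain none. There are no mistakes.
- *Layer $J$* uses Case B. If $U\cap V_J$ has exactly one plausible point, only that point can be guessed wrongly. Otherwise all guesses are $0$, and only the marked point can be guessed wrongly.
- *Layers below $J$* all use Case A with the same point $z^*$ and the same graph. A mistake at $u$ means that the $u$-neighbor of the true vertex is nearer to the proposal. Two mistakes would give two distinct shortest paths of length $d(z^*)<Q^2$ between the same vertices, and hence a cycle shorter than $L$. So these layers contribute at most one mistake in total.

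The expected number of mistakes is therefore at most $3$.

**Size.** The group $\Gamma_1$ acts transitively on $2L+1$ words, so $N\ge|V_2|>|\Gamma_1|\ge Q$. Let $a_j=\max\{Q,|V_{\le j}|\}$. Then $a_1=Q$ and

$$a_{j+1}\le a_j+1+a_j\cdot a_j!\cdot\Big(\big((a_j+1)^{2a_j^2}\big)!\Big)^{2^{a_j}}.$$

The right side is bounded by a fixed number of iterated exponentials of $a_j$. Hence $\log^*a_{j+1}\le\log^*a_j+O(1)$, and so $\log^*(N^2)\le\log^*Q+C_0k$. ∎

### B.3. Exponential Rates at the Exact Scale (Proof of Theorem 3)

We adapt the arguments of Bousquet et al. (2021) and Attias et al. (2024).

**Lower bound.** Fix a learner. We choose a branch of the tree one edge at a time. Its node at depth $j\ge0$ gets mass $2^{-j-1}$ and the label of the chosen outgoing edge. This distribution is realizable.

Let $n=2^j$ with $j\ge1$. With probability $(1-2^{-j})^n\ge1/4$, all the examples have depth less than $j$. On this event, the law of the sample depends only on edges already chosen. No prediction is within $\gamma$ of both labels at depth $j$, so one of them causes a mistake with conditional probability at least $1/2$. Choosing that label gives expected loss at least $1/(16n)$.

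**Upper bound.** Consider the following game. In each round the adversary offers a point and two rational labels more than $2\gamma$ apart, and the second player selects one of the labels. The second player wins once the selected examples are inconsistent with $\mathcal H$. A winning strategy for the adversary would give an infinite strict tree.

We use Theorems A.1 and B.1 of Bousquet et al. (2021). A game whose winning condition for the second player is finitely decidable is determined. If that player wins, the condition is coanalytic, the adversary's move spaces are Polish and the second player's are countable, then a universally measurable winning strategy exists. Our condition is coanalytic because consistency is an existential statement over $\Theta$. Fix such a strategy.

At the current position, let $C(x)$ be the set of rational labels $y$ such that, for every label $y'$ with $|y-y'|>2\gamma$, the strategy selects $y'$ when offered $(x,\{y,y'\})$. This set has diameter at most $2\gamma$. Predict the midpoint of its infimum and supremum, or zero if it is empty.

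After a mistake on $(x,y)$ we have $y\notin C(x)$. Advance the game using the first $y'$, in a fixed enumeration, for which the strategy selects $y$. On a consistent sequence this happens only finitely often.

Let $g_t$ be the predictor after $t$ examples from a realizable $\mathcal D$. A predictor with positive error almost surely makes another mistake. Hence $\Pr[\mathrm{er}_{\mathcal D}(g_t)>0]\to0$.

Given $n$ examples, train $\lfloor n/(2t)\rfloor$ copies of $g_t$ on disjoint batches from the first half, for each $t\le n/2$. Accept $t$ if at least three quarters of its copies make no mistake on the second half. Output the median of the copies for the least accepted $t$, or zero if none is accepted.

Fix $t^*$ with $\Pr[\mathrm{er}_{\mathcal D}(g_{t^*})>0]\le1/8$. By Hoeffding's inequality and a union bound, the following hold outside an event of probability $Ce^{-cn}$.

- The value $t^*$ is accepted.
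- Each $t\le t^*$ with $\Pr[\mathrm{er}_{\mathcal D}(g_t)>0]\le3/8$ has a strict majority of copies with zero error.
- Every other $t\le t^*$ is rejected. Indeed, $\Pr[\mathrm{er}_{\mathcal D}(g_t)>\varepsilon_t]>3/8$ for some $\varepsilon_t>0$. So more than a quarter of the copies have error above $\varepsilon_t$, and each of these passes validation with probability at most $(1-\varepsilon_t)^{n/2}$.

When all three hold, the output has zero error. ∎

### B.4. Nearly Linear Rates, Upper Bound (Proof of Theorem 4)

Let $A$ learn at rate $R$, and put $\bar R(n)=\max\{1/n,\ \sup_{m\ge\sqrt n}R(m)\}$. Then $\bar R(n)\to0$, and $A$ satisfies the hypothesis of Lemma 4 with $\bar R$.

For each pair $(w,K)$, choose $m$ with $K^2\bar R(m)\le1/30$. Apply the algorithm of Lemma 5 to $W_{w,K}$ with $\eta=\gamma$, predicting zero when $n<m$. This gives countably many learners. For every realizable $\mathcal D$, one of them has expected error $O(\log(en)/n)$. Lemma 6 combines them into a single learner with this rate. ∎

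### B.5. Nearly Linear Rates, Lower Bound (Proof of Lemma 3)

Let $|V|=N=16^k$. A member of the block is an assignment of bits together with a loopless directed graph on $V$. The message at $u$ is the set of points to which $u$ points. Each pair of points obeys the following rules.

- If both bits are $1$, both arcs are present.
- If the bits differ, either both arcs are present or neither is.
- If both bits are $0$, exactly one arc is present.

**Profile.** Let $|U|=n$ and $s=\lfloor\sqrt n/2\rfloor$. To guess at $u$, split $U\setminus\{u\}$ at random into a set $B$ of size $s$ and a remainder $A$. Call a point *endorsed* if every $1$-point of $A$ points to it. Guess $1$ exactly when $u$ is endorsed and every endorsed $0$-point of $B$ points to $u$.

Take $u$ uniformly from $U$. If $u$ has bit $1$, it is endorsed. A mistake then gives an endorsed $0$-point $z\in B$ with no arc to or from $u$. Thus $u$ is the only $1$-point of $U\setminus B$ that does not point to $z$. Given $B$, at most $s$ of the $n-s$ choices of $u$ have this property for some $z\in B$.

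If $u$ has bit $0$, a mistake means that $u$ is an endorsed $0$-point to which all other endorsed $0$-points of $U\setminus A$ point. Two such points would point to each other. Given $A$, at most one of the $s+1$ choices of $u$ has this property.

The expected number of mistakes is thus at most $n\big(\frac s{n-s}+\frac1{s+1}\big)\le3\sqrt n$.

**Hardness.** Draw the bits independently, each equal to $1$ with probability $p=k/N$. For each pair, independently draw one of its allowed arc patterns uniformly.

Fix $u$ and reveal the labels of all the other points. Condition on their bits, and let $K$ of these bits equal $1$. The arcs among the other points are independent of the bit of $u$ and of the arcs into $u$.

Consider a pattern of arcs into $u$ in which all $K$ of the $1$-points point to $u$. Its joint probability with bit $1$ at $u$ is $p\,2^{K-(N-1)}$, and with bit $0$ it is $(1-p)2^{-(N-1)}$. No other pattern is compatible with bit $1$.

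If $K\le2k$, then $p2^K\le k/4^k\le1-p$. The Bayes rule then always guesses $0$ and errs with probability $p$. Markov's inequality gives $\Pr[K\le2k]\ge1/2$, so every guess at an unobserved point errs with probability at least $p/2$. Summing over $u$ gives at least $\frac34N\cdot\frac p2=3k/8$ expected mistakes. ∎

## Appendix C. Proofs for Absolute Loss

### C.1. Self-Improvement, Upper Bound (Proof of Theorem 5)

Let $A$ learn at rate $R$. Regularity gives $R(\lceil cn\rceil)\le\max\{1,1/c\}R(n)$ and $nR(n)\ge R(1)$, so Lemma 4 applies.

Iterating $r(\lambda n)\ge2r(n)$ and using monotonicity gives a constant $C_r$ such that, with $\beta=1/\log_2\lambda$,

$$r(m)\le C_r(m/n)^\beta\, r(n)\qquad\text{for all }m\le n.\tag{1}$$

**The candidates.** For $w\in\mathcal W$ and $K,s\in\mathbb N$, define a learner $A_{w,K,s}$. It predicts zero if $n<2^s$. Otherwise, put

$$I=\lfloor\log_2n\rfloor-s,\qquad\eta_i=30K^2R(2^i)\quad(0\le i\le I).$$

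Let $g_i$ be the output of the algorithm of Lemma 5 for $W_{w,K}$, $m=2^i$ and $\eta=\eta_i$. All the $g_i$ may use the same $n$ examples, since we will not need independence between them. Set

$$B_i(x)=[g_i(x)-\eta_i,\ g_i(x)+\eta_i]\cap[0,1].$$

Take the largest $J\le I$ for which $B_0(x)\cap\dots\cap B_J(x)$ is nonempty. The prediction $f(x)$ is the first training label that lies in this intersection. If there is none, it is the left endpoint of the intersection.

**The error of a candidate.** Fix a realizable $\mathcal D$. Choose $(w,K)$ by Lemma 4, with $K$ large enough that $\eta_0\ge1$. This choice does not depend on $s$. By Markov's inequality, the hypothesis of Lemma 5 holds at every scale. Writing $u_i=\lfloor\log_2n\rfloor-i\ge s$, a test example $(x,y)$ satisfies

$$\Pr[y\notin B_i(x)]\le42K(u_i+2)\,2^i/n.\tag{2}$$

We always have $y\in B_0(x)$. If $i\ge1$ is the first index with $y\notin B_i(x)$, then $J\ge i-1$. So both $y$ and $f(x)$ lie in $B_{i-1}(x)$, and $|f(x)-y|\le2\eta_{i-1}\le4\eta_i$.

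If $y$ lies in every $B_i(x)$, then the whole intersection is within $2\eta_I$ of $y$. Hence $|f(x)-y|\le2\eta_I$. Moreover, $f(x)=y$ whenever the first training label within $2\eta_I$ of $y$ exists and equals $y$. Let $\delta_n$ be the probability that this last condition fails.

We have $\eta_I\le30K^22^{s+1}R(n)$, $\ \eta_i2^i=30K^2r(2^i)$, and $2^i/n\le2^{-u_i}$. Combining these with (1) and (2) gives

$$\frac{L_{\mathcal D}(A_{w,K,s},n)}{R(n)}\le120K^22^s\delta_n+5040K^3C_r\sum_{u\ge s}(u+2)2^{-\beta u}.\tag{3}$$

In particular, this ratio is bounded.

Now suppose the label marginal $\mu$ is purely atomic. Given a test label $y$ with $\mu\{y\}>0$, the condition defining $\delta_n$ fails with probability at most

$$(1-\mu\{y\})^n+\frac{\mu\{y':0<|y'-y|\le2\eta_I\}}{\mu\{y\}}.$$

For fixed $s$ we have $\eta_I\to0$ as $n\to\infty$, so this bound tends to zero. Bounded convergence gives $\delta_n\to0$.

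**Selection.** Let $A^*$ combine all the $A_{w,K,s}$ by Lemma 6. We have $R(\lfloor n/2\rfloor)\le3R(n)$ for $n\ge2$, and $1/n=o(R(n))$ because $r$ is unbounded. Thus (3) gives $L_{\mathcal D}(A^*,n)=O(R(n))$ for every realizable $\mathcal D$. In the atomic case it gives, for every $s$,

$$\limsup_{n\to\infty}\frac{L_{\mathcal D}(A^*,n)}{R(n)}\le6\cdot5040K^3C_r\sum_{u\ge s}(u+2)2^{-\beta u}.$$

The right side tends to zero as $s\to\infty$. ∎

### C.2. Achievable Rates, Matching Bounds (Proof of Theorem 6)

**The classes.** Let $k_1=2$, and let $k_{i+1}$ be the least $n>k_i$ with

$$r(n)\ge2r(k_i)\quad\text{and}\quad R(n)\le R(k_i)/4.\tag{4}$$

Choose rationals $\varepsilon_i\in[R(k_i)/4,\ R(k_i)/3]$. Then $\sum_i\varepsilon_i\le1$ and $\sum_{l>i}\varepsilon_l\le R(k_i)/9<\varepsilon_i$.

Let $\mathcal X=\prod_i\{0,\dots,k_i\}$. For each sequence of maps $\sigma_i:\{0,\dots,k_i\}\to\{0,1\}$ with $\sigma_i(0)=0$, define

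$$h_\sigma(x)=\sum_i\varepsilon_i\,\sigma_i(x_i).$$

These functions form $\mathcal H$. Their restrictions to the countable set of points with at most one nonzero coordinate form $\mathcal H_0$, whose labels are rational.

**Upper bound.** Since $\sum_{l>i}\varepsilon_l<\varepsilon_i$, a label determines all its digits $\sigma_i(x_i)$. The learner memorizes the digits it has seen and sets the others to zero. By exchangeability, the $i$-th coordinate of the test point is nonzero and unseen with probability at most $\min\{1,k_i/n\}$. By (4), the expected loss is at most

$$\frac13\sum_{k_i\le n}\frac{r(k_i)}n+\frac13\sum_{k_i>n}R(k_i)\le\frac23R(n)+\frac49R(n)\le2R(n).$$

**A common lower bound.** Fix a learner and a marginal on $\mathcal X$. Draw the digits $\sigma_i(v)$, for $v\ne0$, as independent fair bits. Suppose $E$ is a set of nonzero values of coordinate $i$, each of probability at most $1/(2n)$, with total probability $p$. Define

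$$Z(\sigma)=\frac1{p\,\varepsilon_i}\,\mathbf E\big[\min\{|f(x)-h_\sigma(x)|,\varepsilon_i\}\,\mathbf 1\{x_i\in E\}\ \big|\ \sigma\big]\in[0,1],$$

where $f$ is the learner's output on $n$ examples.

A value $x_i\in E$ is unseen with probability at least $1/2$. In that case, flipping $\sigma_i(x_i)$ preserves the sample and moves the test label by $\varepsilon_i$. The two truncated losses sum to at least $\varepsilon_i$. Hence $\mathbf EZ\ge1/4$, and some $\sigma$ gives expected loss at least

$$p\,\varepsilon_i/4\ge pR(k_i)/16.\tag{5}$$

Suppose now that one marginal meets these conditions along a sequence $(n_j,i_j,p_j)$. The reverse Fatou lemma gives $\mathbf E\limsup_jZ_j\ge1/4$. So a single $\sigma$ defines a realizable $\mathcal D$ with

$$L_{\mathcal D}(A,n_j)\ge p_jR(k_{i_j})/20\qquad\text{for infinitely many }j.\tag{6}$$

**Item 1.** Make the coordinates independent, with $x_i$ uniform on $\{1,\dots,k_i\}$. Take $i_j=j$, $p_j=1$ and $n_j=\lfloor k_j/2\rfloor$. Since $k_j\le3n_j$, regularity and (6) give loss at least $R(n_j)/60$ infinitely often.

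**Item 2.** For an increasing sequence $(i_j)_{j\ge1}$, spread mass $p_j=2^{-j}$ uniformly over the $k_{i_j}$ points whose only nonzero coordinate is $i_j$. With $n_j=\lfloor k_{i_j}/2\rfloor$, inequality (6) gives loss at least $2^{-j}R(n_j)/60$ infinitely often. This is at least $R'(n_j)$ if $i_j$ grows fast enough.

**Item 3.** We first show that, for every integer $\lambda\ge1$, there are arbitrarily large $i$ with

$$r(\lambda k_i)\le4r(k_i).\tag{7}$$

Since $r$ does not have positive increase, there are arbitrarily large $m$ with $r(8\lambda m)<2r(m)$. Choose $i$ with $k_i\le8m<k_{i+1}$.

- If $k_i>m$, then $r(m)\le r(k_i)$.
- If $k_i\le m$, then $R(8m)<R(m)/4\le R(k_i)/4$. The minimality of $k_{i+1}$ in (4) forces $r(8m)<2r(k_i)$.

In both cases $r(m)\le2r(k_i)$. Hence $r(\lambda k_i)\le r(8\lambda m)<4r(k_i)$, which proves (7).

Now choose an increasing sequence $(i_j)$ such that $i_j$ satisfies (7) with $\lambda=2^{j-1}$. Use the marginal of item 2 with $n_j=2^{j-1}k_{i_j}$. Each nonzero value of coordinate $i_j$ has probability exactly $1/(2n_j)$. By (6), for infinitely many $j$,

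$$L_{\mathcal D}(A,n_j)\ge\frac{2^{-j}R(k_{i_j})}{20}=\frac{r(k_{i_j})}{40\,n_j}\ge\frac{R(n_j)}{160}.$$

**Item 4.** Let $k_i\le n<k_{i+1}$. In both cases below, the unused mass is placed on the all-zero point.

Suppose $r(n)<2r(k_i)$. Put mass $1/(2n)$ on each of the $k_i$ points whose only nonzero coordinate is $i$. Then (5) gives loss at least $r(k_i)/(32n)\ge R(n)/64$.

Otherwise, $k_{i+1}-1\ge n>k_i$ and $r(k_{i+1}-1)\ge2r(k_i)$. Minimality in (4) gives $R(k_{i+1}-1)>R(k_i)/4\ge R(n)/4$, so $R(k_{i+1})\ge R(n)/8$ by regularity. Put mass $1/(2n)$ on each of $n$ points whose only nonzero coordinate is $i+1$. Then (5), with $p=1/2$, gives loss at least $R(n)/256$. ∎
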